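\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\Argmin}{\operatorname*{Argmin}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\title{A product law and an optimal universal method for\\ hybrid composite optimization in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the dimension-free oracle complexity of minimizing $f+h$ in a normed space when only the sum is assumed to be strongly, or uniformly, convex. For every modulus of continuity of the subgradients of $f$, one scalar equation gives the cost of reducing the optimality gap by a fixed factor. It is tight up to constants over the class of all norms, and up to logarithms in each $\ell_p$ with $2\le p<\infty$. For hybrid problems, whose smooth and nonsmooth costs add in Euclidean space, the two costs turn out to multiply. Without constraints the complexity is $\Theta\bigl((L/\mu)[M^2/(\mu\eps)+\log(\Delta/\eps)]\bigr)$, and in $\ell_p$ the costs add, up to logarithms, if and only if $p\le3$. For H\"older classes we find the exact rate in each $\ell_p$ and a critical exponent above which the classical restart bound is not optimal. A single parameter-free method attains all the upper bounds.
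\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\{\phi(x):=f(x)+h(x): x\in\R^n\},
\end{equation}
where $\R^n$ carries an arbitrary norm $\|\cdot\|$, the convex function $h$ is known, and the convex function $f$ is accessed through a first-order oracle. Our leading example is the $(M,L)$-hybrid class, defined by
\begin{equation}\label{eq:hybrid}
\|f'(x)-f'(y)\|_*\le 2M+L\|x-y\|\qquad\forall x,y\in\dom h .
\end{equation}
Following Guigues, Liang and Monteiro \cite{GLM}, we assume that the sum $\phi$ is $\mu$-strongly convex, and assume nothing about which summand is responsible. For a tolerance $\eps>0$, the smooth and nonsmooth parts of the problem are measured by
\[
\kappa_L:=\frac L\mu,\qquad \kappa_M:=\frac{M^2}{\mu\eps}.
\]
In the Euclidean norm, reducing the optimality gap from $\Delta$ to $\eps$ costs about $\sqrt{\kappa_L}\log(\Delta/\eps)+\kappa_M$ oracle calls. Much of the theory of universal methods rests on three features of this bound. It is the sum of a smooth cost and a nonsmooth cost. It is the same whether $h$ or only $\phi$ is strongly convex. Finally, it yields the optimal H\"older rates, up to logarithms, once a H\"older function is viewed as a hybrid one.

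We have two goals:
\begin{itemize}
\item[(1)] to find the dimension-free complexity of \eqref{eq:prob} in non-Euclidean norms, for \eqref{eq:hybrid} and for every other modulus of continuity of $f'$;
\item[(2)] to attain it with one method that knows neither this modulus nor the convexity parameters.
\end{itemize}
The answer shows that all three features fail in general norms.

{\bf Related literature.} We treat Euclidean and non-Euclidean results separately.

{\it Euclidean norm:} Additive bounds for hybrid problems appear in \cite{Lan12,GL13,LM}, and \cite{Grimmer} extends additivity to sums of terms with different H\"older exponents. Methods that adapt to unknown smoothness originate in \cite{Lan15,Nes15}. Adaptation to unknown strong convexity or growth is obtained by parallel restarts in \cite{RG}, and without restarts in \cite{GLM}, whose bound is $\tilde{\cal O}(\kappa_L+\kappa_M)$. The recent methods of \cite{JTZ,KVDG} adapt to smoothness and growth together at optimal rates.

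{\it Other norms:} The standard approach restarts a method built on a prox-function of the unit ball \cite{NN85,JN14,GL13}. Its bounds are again additive for hybrid problems. However, they contain either a constant of the prox-function, which may grow with $n$, or an exponent that deteriorates with $p$ in $\ell_p$. The lower bound of \cite{JN14} is Euclidean, and those of \cite{NY83,GN15} for $\ell_p$-balls concern classes without uniform convexity; see \cite{Log26} for mismatched norms. The closest work is that of Diakonikolas and Guzm\'an \cite{DG}. They obtain dimension-free rates in every norm, with nearly matching lower bounds, when the \emph{known} term $h$ is uniformly convex. Their method uses $h$ as its prox-function, which is not possible under the assumption of \cite{GLM}.

{\bf Our contribution.} Theorems \ref{thm:upper} and \ref{thm:lower} show that equation \eqref{eq:N} below governs the complexity for every modulus of continuity and every degree $q\ge2$ of uniform convexity. They lead to three conclusions.

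First, smooth and nonsmooth costs multiply. Over all norms, the hybrid class has complexity
\[
\Theta\bigl(\kappa_L\log(\Delta/\eps)+\kappa_L\kappa_M+\kappa_M^{3/2}\bigr).
\]
The outer terms are the costs of the pure classes $M=0$ and $L=0$, and the middle term cannot be inferred from them. For example, if $\Delta/\eps$ is constant and both pure costs are of order $N$, then the hybrid cost is of order $N^{5/3}$. The product term is present even when $h=0$. It disappears, in every norm, when $h$ itself is $\mu$-strongly convex.

Second, this effect occurs in classical norms, with a sharp threshold. In $\ell_p$, $2\le p<\infty$, additivity holds up to logarithms exactly when $p\le3$.

Third, for H\"older exponent $\nu\in[0,1)$ we obtain the exact rate in every such $\ell_p$. The restart bound of \cite{NN85} is optimal for $p\le p_*:=(q+1+\nu)/(1-\nu)$. For $p>p_*$ our method improves it by a power of $1/\eps$, and no norm is harder than $\ell_{p_*}$.

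These results count oracle calls. Our method solves auxiliary problems that involve only known data, and we do not claim that they are tractable for every norm and every $h$.

{\bf Organization of the paper.} Subsection \ref{subsec:not} fixes notation. Section \ref{sec:main} states the method and the main results. Section \ref{sec:frame} develops a framework for lower bounds, and Section \ref{sec:proofs} proves the main theorems. Section \ref{sec:conc} lists open questions. Appendix \ref{sec:app} collects auxiliary results.

\subsection{Basic definitions and notation}\label{subsec:not}

We write $\|\cdot\|_*$ for the dual norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $|\cdot|$ for the Euclidean norm. The linearization of $f$ at $x$ is $\ell_f(\cdot;x):=f(x)+\inner{f'(x)}{\cdot-x}$. For a sequence $z$, the sequence $z^{[k]}$ keeps its first $k$ entries and sets the others to zero.

For $\mu>0$ and $q\ge2$, a proper closed convex function $\Phi$ is \emph{$(\mu,q)$-convex} if
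\[
\Phi(x)+\Phi(y)-2\Phi\Bigl(\frac{x+y}2\Bigr)\ge\frac\mu4\|x-y\|^q\qquad\forall x,y\in\dom\Phi .
\]
For $q=2$ this is $\mu$-strong convexity with respect to $\|\cdot\|$. A \emph{modulus} is a concave nondecreasing function $\omega:\R_+\to\R_+$ that is not identically zero. It satisfies
\begin{equation}\label{eq:concave}
\min\{1,\xi\}\,\omega(r)\le\omega(\xi r)\le\max\{1,\xi\}\,\omega(r)\qquad\forall \xi,r>0 .
\end{equation}
For $2\le p<\infty$, the only \emph{$p$-admissible} norm is $\|\cdot\|_p$. By convention, \emph{every} norm is $\infty$-admissible. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. Unless stated otherwise, these and all implied constants depend only on $p$ and $q$.

\section{A universal method and matching lower bounds}\label{sec:main}

Subsection \ref{subsec:method} describes the method, and Subsection \ref{subsec:lower} gives the lower bounds and their consequences. The theorems are proved in Section \ref{sec:proofs}. Our standing conditions are:
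\begin{itemize}
\item[(A1)] $f$ and $h$ are proper, closed and convex, $\dom h\subset\dom f$, and an oracle returns $f(x)$ and $f'(x)\in\partial f(x)$ at any $x\in\dom h$;
\item[(A2)] for some modulus $\omega$, $\|f'(x)-f'(y)\|_*\le\omega(\|x-y\|)$ for all $x,y\in\dom h$;
\item[(A3)] $\phi$ is $(\mu,q)$-convex.
\end{itemize}
Then \eqref{eq:prob} has a unique solution $x_*$, and for all $x,y\in\dom h$,
\begin{equation}\label{eq:basic}
0\le f(x)-\ell_f(x;y)\le\|x-y\|\,\omega(\|x-y\|),\qquad \phi(x)-\phi_*\ge\frac\mu4\|x-x_*\|^q .
\end{equation}
A point $x$ is an \emph{$\eps$-solution} if $\phi(x)-\phi_*\le\eps$. For $\eps,N>0$, let
\begin{equation}\label{eq:d}
r_\eps:=\Bigl(\frac\eps\mu\Bigr)^{1/q},\qquad \kappa(\eps):=\frac{r_\eps\,\omega(r_\eps)}\eps,\qquad
d_p(N,\eps):=r_\eps\min\Bigl\{\Bigl(\frac{\kappa(\eps)}N\Bigr)^{1/q},\,N^{-1/p}\Bigr\},
\end{equation}
where the second entry of the minimum is omitted if $p=\infty$. Define $N_p(\eps)$ as the solution $N>0$ of
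\begin{equation}\label{eq:N}
\boxed{\;d\,\omega(d/N)=\eps,\qquad d=d_p(N,\eps).\;}
\end{equation}
The left side decreases continuously from $\infty$ to $0$, so the solution exists and is unique. Informally, $d$ is the typical length of one of $N$ steps, and $d\,\omega(d/N)$ is the error that an accelerated method accumulates with such steps.

\subsection{A universal method with adaptive prox-functions}\label{subsec:method}

The method chooses its prox-function to suit a localizing set rather than the unit ball. Given a compact convex set $Y$, call a closed convex function $w:Y\to[0,1]$ an \emph{$(N,d)$-prox-function} if
\begin{equation}\label{eq:prox}
w(u)+w(v)-2w\Bigl(\frac{u+v}2\Bigr)\ge\frac1N\Bigl(\frac{\|u-v\|^2}{d^2}-1\Bigr)\qquad\forall u,v\in Y .
\end{equation}
Let $D_N(Y)$ be the infimum of the $d>0$ for which such a function exists. Taking $w=0$, and noting that the left side of \eqref{eq:prox} is at most $2$, we get $\mathrm{diam}\,Y/\sqrt{2N+1}\le D_N(Y)\le\mathrm{diam}\,Y$. Hence an $(N,2D_N(Y))$-prox-function exists whenever $Y$ has more than one point.

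The following local search (LS) tries to decrease $\phi$ by $\delta$ within distance $r$ of $\hat x$.

\algrule
LS$(\hat x,r,\delta)$
\algrule
\begin{itemize}
\item[0.] Let $B=\{u:\|u-\hat x\|\le r\}$ and $Y=\{u\in B:\ell_f(u;\hat x)+h(u)\le\phi(\hat x)\}$, and let $y$ minimize $\ell_f(\cdot;\hat x)+h$ over $B$. If $Y=\{\hat x\}$ or $\phi(y)\le\phi(\hat x)-\delta$, {\bf return} $y$. Otherwise set $N=2$.
\item[1.] Choose an $(N,2D_N(Y))$-prox-function $w$ on $Y$. Set $\alpha=1/N$, $\Gamma_0=\phi(\hat x)+\delta w$, $y_0=\hat x$, and $x_0\in\Argmin_Y\Gamma_0$. For $k=0,\dots,N-1$, compute
\begin{align*}
\tilde x_k&=(1-\alpha)y_k+\alpha x_k, & \Gamma_{k+1}&=(1-\alpha)\Gamma_k+\alpha[\ell_f(\cdot;\tilde x_k)+h+\delta w],\\
x_{k+1}&\in\Argmin_Y\Gamma_{k+1}, & y_{k+1}&=(1-\alpha)y_k+\alpha x_{k+1}.
\end{align*}
\item[2.] If $(\phi+\delta w)(y_N)-\Gamma_N(x_N)\le\delta$, {\bf return} $y_N$. Otherwise double $N$ and go to step 1.
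\end{itemize}
\algrule

The universal adaptive-prox method (U-AP) adjusts $\delta$ and the slope $s=\delta/r$.

\algrule
U-AP$(\hat x_0,s_0,\eps)$
\algrule
\begin{itemize}
\item[0.] Set $\hat x=\hat x_0\in\dom h$, $s=s_0>0$, and $\delta=\eps/8$.
\item[1.] Compute $y=\mathrm{LS}(\hat x,\delta/s,\delta)$.
\item[2.] If $\phi(y)\le\phi(\hat x)-\delta$, make a {\bf serious update}: $\hat x\leftarrow y$, $\delta\leftarrow2\delta$. Otherwise make a {\bf reset update}: $s\leftarrow25s/26$, $\delta\leftarrow\max\{\delta/16,\eps/8\}$. Go to step 1.
\end{itemize}
\algrule

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3) for a $p$-admissible norm, $2\le p\le\infty$. Let $\Delta_0:=\phi(\hat x_0)-\phi_*$ and $\bar\Delta:=(4s_0^q/\mu)^{1/(q-1)}$, and suppose that $\eps<\Delta_0\le\bar\Delta$. Then the point $\hat x$ of U-AP is an $\eps$-solution after
\begin{equation}\label{eq:upper}
{\cal O}\Bigl(\log\frac{2\bar\Delta}\eps+\sum_{k\ge0:\ 2^k\eps\le\Delta_0}N_p(2^k\eps)\Bigr)
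\end{equation}
oracle calls.
\end{theorem}

Three remarks are in order. First, by \eqref{eq:basic}, the condition $\Delta_0\le\bar\Delta$ holds when $s_0$ is the dual norm of any subgradient of $\phi$ at $\hat x_0$. With this choice U-AP uses none of $\omega$, $\mu$, $q$ and $\phi_*$. Second, the recursion in LS is a standard accelerated scheme (cf.\ \cite{Nes15,DG}), optimizing the prox-function for a given set goes back to \cite{SST,AGJ}, and the outer loop is an improve-or-certify search in the spirit of \cite{JTZ}. Third, $w$ is chosen without consulting the oracle. The analysis uses the unknown function $\phi$ only as a witness that $Y$ carries a good prox-function.

\subsection{Lower bounds and the product law}\label{subsec:lower}

Fix $(\omega,\mu,q)$. Let $\Comp_p(\Delta,\eps)$ be the least integer $N$ with the following property. For every dimension, $p$-admissible norm, $h$ and $\hat x_0$, some method makes at most $N$ oracle calls and returns an $\eps$-solution, with probability at least $1/2$, for every $(f,f')$ that satisfies (A1)--(A3) and $\phi(\hat x_0)-\phi_*\le\Delta$. The method may be randomized and may know everything except $(f,f')$. Theorem \ref{thm:upper} bounds $\Comp_p(\Delta,\eps)$ by \eqref{eq:upper} with $\Delta_0=\bar\Delta=\Delta$.

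\begin{theorem}\label{thm:lower}
Let $\omega$ be any modulus and $q\ge2$. If $\Delta\ge C\eps$ and $N_p(\eps)\ge C$, then:
\begin{itemize}
\item[a)] for $p=\infty$, $\Comp_\infty(\Delta,\eps)\ge cN_\infty(\eps)$;
\item[b)] for $2\le p<\infty$, $\Comp_p(\Delta,\eps)\ge cN_p(\eps)/(\log N_p(\eps))^C$;
\item[c)] the logarithm in b) can be removed if $\omega(r)/r^\nu$ is nonincreasing for some $\nu\in[0,1)$, with constants that also depend on $\nu$.
\end{itemize}
\end{theorem}

When $\Delta/\eps$ is a large constant, Lemma \ref{lem:scale} below shows that \eqref{eq:upper} is ${\cal O}(N_p(\eps))$, so the two theorems match. The instances for a) have dimension polynomial in $N_\infty(\eps)$. All our lower bounds remain valid if each call returns the whole germ of $f$ at the query point. For the hybrid class we also determine the dependence on $\Delta$.

\begin{theorem}[Product law]\label{thm:product}
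Let $q=2$ and $\omega(r)=2M+Lr$. If $\kappa_L\ge C$ and $\Delta\ge C\eps$, then
\begin{equation}\label{eq:prod1}
\Comp_\infty(\Delta,\eps)=\Theta\Bigl(\kappa_L\log\frac\Delta\eps+\kappa_L\kappa_M+\kappa_M^{3/2}\Bigr).
\end{equation}
If the class is restricted to $h=0$, its complexity is
\begin{equation}\label{eq:prod2}
\Theta\Bigl(\kappa_L\Bigl[\kappa_M+\log\frac\Delta\eps\Bigr]\Bigr).
\end{equation}
U-AP with $\bar\Delta=\Delta$ attains both bounds.
\end{theorem}

The product can be read off from \eqref{eq:N}. In the hybrid case $\kappa(\eps)=\kappa_L+2\sqrt{\kappa_M}$. Writing $\kappa=\kappa(\eps)$, the two entries of the minimum in \eqref{eq:d} give the equations
\[
2\sqrt{\kappa_M\kappa/N}+\kappa_L\kappa/N^2=1,\qquad 2\sqrt{\kappa_M}\,N^{-1/p}+\kappa_LN^{-1-2/p}=1 .
\]
The root of the first is $N_\infty(\eps)$, and $N_p(\eps)$ is the smaller of the two roots. The roots have orders $\kappa_M\kappa+\sqrt{\kappa_L\kappa}$ and $\kappa_M^{p/2}+\kappa_L^{p/(p+2)}$. In particular,
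\begin{equation}\label{eq:Nhyb}
1+N_\infty(\eps)=\Theta\bigl(1+\kappa_L+\kappa_L\kappa_M+\kappa_M^{3/2}\bigr),
\end{equation}
and Theorems \ref{thm:upper} and \ref{thm:lower}(b) give the following result.

\begin{corollary}\label{cor:lp}
Let $q=2$, $\omega(r)=2M+Lr$, $2\le p<\infty$, $\kappa_M\ge C$ and $\Delta\ge C\eps$. Up to factors polylogarithmic in $\kappa_L+\kappa_M+\Delta/\eps$, $\Comp_p(\Delta,\eps)$ equals
\[
\kappa_L^{p/(p+2)}+\min\bigl\{\kappa_M^{p/2},\ \kappa_L\kappa_M+\kappa_M^{3/2}\bigr\}.
\]
\end{corollary}

The pure costs in $\ell_p$ are $\kappa_L^{p/(p+2)}$ and $\kappa_M^{\min\{p,3\}/2}$, up to logarithms. For $p\le3$ the hybrid cost is their sum. For $p>3$ and $\kappa_L=\kappa_M^{p/2-1}$, the hybrid cost is $\kappa_M^{p/2}$, which exceeds both by a power of $\kappa_M$.

For $\omega(r)=Hr^\nu$, the two roots are $\kappa(\eps)^{(q+1+\nu)/(1+\nu+\nu q)}$ and $\kappa(\eps)^{p/(1+\nu+\nu p)}$. If $\nu<1$, they coincide at $p=p_*$, and the sum in \eqref{eq:upper} is dominated by a geometric series. This proves the next result.

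\begin{corollary}\label{cor:holder}
Let $\omega(r)=Hr^\nu$ with $0\le\nu<1$, let $2\le p\le\infty$, and set $\hat p:=\min\{p,(q+1+\nu)/(1-\nu)\}$. For fixed $\Delta$ and all sufficiently small $\eps$,
\[
\Comp_p(\Delta,\eps)=\Theta\biggl(\Bigl[\frac{H}{\mu^{(1+\nu)/q}\,\eps^{1-(1+\nu)/q}}\Bigr]^{\hat p/(1+\nu+\nu\hat p)}\biggr),
\]
with constants depending only on $p$, $q$ and $\nu$.
\end{corollary}

This corollary cannot be obtained by placing the H\"older class inside a hybrid class, as is done in the Euclidean case in \cite{LM,GLM}. Take $q=2$, $p=\infty$ and $\nu=1/3$. If $Hr^{1/3}\le2M+Lr$ for all $r$, then $27LM^2\ge H^3$, and so $\kappa_L\kappa_M\ge\kappa(\eps)^3/27$. The true complexity has order $\kappa(\eps)^{5/3}$.

\section{A hidden-path framework for lower bounds}\label{sec:frame}

Our hard instances are indexed by \emph{paths} $P=(i_1,\dots,i_T)\in\{1,\dots,m\}^T$. They share the norm, the function $h$ and the starting point $\hat x_0=0$. Each $f_P$ is finite and convex on $\R^n$, and $f_P'(x)$ is its subgradient of least Euclidean norm.

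We call $\{f_P\}$ a \emph{hidden family of depth $T$ and accuracy $\eps$} if there are sets $Z_k(P)$, $1\le k\le T$, such that:
\begin{itemize}
\item[(H1)] near each point of $Z_k(P)$, $f_P$ coincides with a function $F_k(i_1,\dots,i_k;\cdot)$ that does not depend on $i_{k+1},\dots,i_T$;
\item[(H2)] for uniformly random $P$ and every $x\in\dom h$, $\Pr[x\notin Z_k(P)\mid i_1,\dots,i_{k-1}]\le1/(4T)$;
\item[(H3)] $Z_T(P)$ contains no $\eps$-solution for $f_P+h$.
\end{itemize}
The next proposition is the usual argument for robust zero-chains \cite{WS16,CDHS}.

\begin{proposition}\label{prop:hide}
For every method that makes at most $T-1$ oracle calls, a hidden family of depth $T$ and accuracy $\eps$ has a member on which the method returns an $\eps$-solution with probability at most $1/4$.
\end{proposition}

\begin{proof}
We may assume that the method makes exactly $T-1$ calls and returns a point of $\dom h$. Fix its random bits and draw $P$ uniformly. Simulate the method, answering its $k$-th query $x_k$ from the germ of $F_k(i_1,\dots,i_k;\cdot)$, and let $x_T$ be the output. If the method is undefined on these answers, set all later points to $0$. Then $x_k$ depends only on $i_1,\dots,i_{k-1}$. By (H2), with probability at least $3/4$ we have $x_k\in Z_k(P)$ for all $k$. On this event the simulation agrees with the true run by (H1), and the output is not an $\eps$-solution by (H3). Averaging over the random bits finishes the proof.
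\end{proof}

Classical hard instances add one known strongly convex function to every member of a family. That cannot produce a product term, since the known function can be moved into $h$ (see Remark \ref{rem:muh}). We therefore hide the curvature as well.

Let $\R^n=(\R^m)^T$. To each word $(i_1,\dots,i_t)$ we will attach a unit vector in the $t$-th block. A path $P$ then determines orthonormal vectors $u_1,\dots,u_T$, coordinates $z_t=z_t(P,x):=\inner{u_t}x$, and a point $\bar x_P:=\sum_tu_t$. Put ${\cal D}(z):=\sum_{t<T}(z_t-z_{t+1})^2$. For parameters $\rho$ and $\eta$, define
\[
[x]^2:=\max_P\bigl\{{\cal D}(z)+\|z\|_\infty^2\bigr\},\qquad
\bar\Psi_P(x):=\frac{|x|^2}{2\rho}+\frac{|x|^2-|z|^2}2+\frac\rho2{\cal D}(z),
\]
\begin{equation}\label{eq:Z}
\tau(x):=\eta\sqrt{1+|x|^2},\qquad Z_k(P):=\Bigl\{x:|z_t|<\frac{\tau(x)}{32\sqrt\rho}\ \text{ for all }t\ge k\Bigr\}.
\end{equation}
The seminorm $[\cdot]$ does not depend on $P$. Its definition by a supremum along a tree is inspired by \cite{James}.

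\begin{proposition}\label{prop:curv}
Let $T\ge2$ and $1\le\rho\le T$ be integers, $0<\eta\le cT^{-3}$, and $m=\lceil2^{12}T\rho/\eta^2\rceil$. The unit vectors can be chosen so that $[\bar x_P]\le4$ and the sets \eqref{eq:Z} satisfy (H2) on all of $\R^n$. Moreover, there are $C^\infty$ functions $\Psi_P$ that satisfy (H1) and, for all $x,v\in\R^n$:
\begin{itemize}
\item[a)] $c([v]^2+|v|^2/\rho)\le\nabla^2\Psi_P(x)[v,v]\le C(\rho[v]^2+|v|^2)$, and the same bounds hold for $\bar\Psi_P$;
\item[b)] $\Psi_P(0)=0$, $\Psi_P(x)\ge|x|^2/(2\rho)$, and $|\Psi_P(x)-\bar\Psi_P(x)|\le CT^{3/2}\eta(1+|x|^2)$.
\end{itemize}
\end{proposition}

Along the direction $\bar x_P$, the Euclidean curvature of $\Psi_P$ is about $1/\rho$. A query that has not found the path sees curvature about $1$ there. This discrepancy is the source of the factor $\kappa_L$ in the product law.

\subsection{Proof of Proposition \ref{prop:curv}}

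{\it The vectors.} For each word of length $t-1$, let the vectors of its $m$ extensions form a Haar-distributed orthonormal basis of the $t$-th block, independently for different words. Two vectors from different bases have inner product exceeding $T^{-1/2}$ in absolute value with probability at most $2e^{-m/(2T)}$. Since $m\ge2^{12}T^7$, we have $2Tm^{2T}e^{-m/(2T)}<1$. We may therefore fix the bases so that
\begin{equation}\label{eq:coh}
|\inner u{u'}|\le T^{-1/2}\quad\text{for the vectors $u,u'$ of any two distinct words.}
\end{equation}
If $P'$ shares exactly its first $k$ letters with $P$, then $z(P',\bar x_P)={\bf 1}^{[k]}+e$, where $e$ is supported after $k$ and $|e|\le1$. Hence $[\bar x_P]^2\le10$. Because the extensions of a word form a basis, $\mathbb E[\sum_{t\ge k}z_t^2\mid i_1,\dots,i_{k-1}]\le|x|^2/m$. By Markov's inequality, the probability in (H2) is at most $2^{10}\rho/(m\eta^2)\le1/(4T)$.

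{\it The functions.} Take $\psi$ and $W$ from Lemma \ref{lem:bump}. For $\tau>0$, set
\[
\Omega(x,\tau):=\frac{|x|^2}{2\rho}+\frac{|x|^2-|z|^2}2+\sum_{t=1}^T\tau^2\psi\Bigl(\frac{z_t}\tau\Bigr)+\sum_{t=1}^{T-1}\tau^2W\Bigl(\frac{\sqrt\rho\,(z_t-z_{t+1})}\tau,\frac{z_t}\tau\Bigr),
\]
and let $\Psi_P(x):=\Omega(x,\tau(x))$. All terms are nonnegative and vanish at $x=0$, which gives the first two claims of b). On the open set $Z_k(P)$, each $W$-term with $t\ge k$ vanishes, and each $\psi$-term with $t\ge k$ cancels $-z_t^2/2$. What remains involves only $|x|$ and $z_1,\dots,z_k$. This proves (H1).

{\it The Hessian for fixed $\tau$.} Let $Q:=\nabla^2_{xx}\Omega(x,\tau)[v,v]$, $y:=z(P,v)$ and $v^\perp:=v-\sum_ty_tu_t$. Since $\psi$ and $W$ have bounded Hessians, $Q\le C(\rho{\cal D}(y)+|v|^2)$.

Call an index $t$ \emph{pinned} if $|z_t|\le\tau$. Call an edge $(t,t+1)$ \emph{stiff} if the argument of its $W$-term has Euclidean norm at least $1/2$. Both ends of an edge that is not stiff are pinned. Lemma \ref{lem:bump} gives
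\[
Q\ge\frac{|v|^2}\rho+|v^\perp|^2+\sum_{t\text{ pinned}}y_t^2+\rho\sum_{(t,t+1)\text{ stiff}}(y_t-y_{t+1})^2 .
\]
It follows that ${\cal D}(y)\le4Q$.

To bound $y_t$, take an interval $I$ of $\rho$ indices containing $t$. Let $I'\subset I$ be the largest subinterval that contains $t$ and has only stiff edges. If $I'=I$, then some $s\in I'$ has $y_s^2\le|v|^2/\rho\le Q$. Otherwise an endpoint $s$ of $I'$ is pinned, and again $y_s^2\le Q$. By the Cauchy--Schwarz inequality along $I'$, $(y_t-y_s)^2\le Q$. Hence $\|y\|_\infty^2\le4Q$.

Now let $P'$ share exactly its first $k$ letters with $P$. Then $z(P',v)=y^{[k]}+e$, where $e_t=0$ for $t\le k$ and $e_t=\inner{u_t'}{u_t}y_t+\inner{u'_t}{v^\perp}$ for $t>k$. By \eqref{eq:coh}, $|e|^2\le2|v|^2/T+2|v^\perp|^2\le2Q$. Also ${\cal D}(y^{[k]})\le{\cal D}(y)+\|y\|_\infty^2$ and ${\cal D}(e)\le4|e|^2$. Therefore $[v]^2\le CQ$, and $Q$ satisfies the bounds in a). The same argument, with every edge stiff, applies to $\bar\Psi_P$.

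{\it Variable $\tau$.} The difference $\Omega-\bar\Psi_P$ is a sum of fewer than $2T$ terms $E(Ux,\tau)$. Here $U$ is linear with $|Ux|\le2\sqrt\rho\,|x|$, and $E(a,\tau)=\tau^2g(a/\tau)$ with $g=\psi$ or $g(a)=W(a)-a_1^2/2$. For $|a|\ge2\tau$ we have $E=c_1\tau|a|-c_2\tau^2$. Together with homogeneity and compactness on $|a|\le2\tau$, this gives
\[
|E|\le C\tau(|a|+\tau),\qquad|\partial_\tau E|\le C(|a|+\tau),\qquad|\nabla_a\partial_\tau E|+|\partial_\tau^2E|\le C .
\]
The first estimate proves the last claim of b). Moreover, $|\nabla\tau(x)|\le\eta$ and $0\preceq\nabla^2\tau(x)\preceq\eta(1+|x|^2)^{-1/2}I$. The chain rule now yields
\[
\bigl|\nabla^2\Psi_P(x)[v,v]-Q\bigr|\le CT^{3/2}\eta|v|^2\le\frac{|v|^2}{2\rho}\le\frac Q2,
\]
where $Q$ is evaluated at $\tau=\tau(x)$. This proves a). \qed

\section{Proofs of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:product}}\label{sec:proofs}

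Let $\bar q:=\max\{p,q\}$ if $p<\infty$, and $\bar q:=q$ if $p=\infty$. By \eqref{eq:d},
\begin{equation}\label{eq:dscale}
\lambda^{-1/2}d_p(N,\eps)\le d_p(\lambda N,\eps)\le\lambda^{-1/\bar q}d_p(N,\eps)\qquad\forall\lambda\ge1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

We first record how \eqref{eq:N} reacts to changes of scale.

\begin{lemma}\label{lem:scale}
Let $\xi>0$, $N\ge\max\{(2\xi)^{2/3},(2\xi)^{\bar q}\}N_p(\delta)$ and $0<d\le\xi\,d_p(N,\delta)$. Then $d\,\omega(d/N)\le\delta/2$. Consequently, $N_p(\delta/2)+N_p(2\delta)\le CN_p(\delta)$.
\end{lemma}

\begin{proof}
Write $N_0=N_p(\delta)$, $d_0=d_p(N_0,\delta)$ and $N=\lambda N_0$. By \eqref{eq:dscale}, $d\le\xi\lambda^{-1/\bar q}d_0\le d_0/2$ if $\lambda\ge1$, and $d\le\xi\lambda^{-1/2}d_0\le\lambda d_0/2$ if $\lambda<1$. In both cases $d\le d_0/2$ and $d/N\le d_0/N_0$, which proves the first claim. The second follows because $d_p(N,\delta/2)$ and $d_p(N,2\delta)$ are at most $Cd_p(N,\delta)$.
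\end{proof}

\begin{lemma}\label{lem:LS}
A call of LS$(\hat x,r,\delta)$ has the following properties:
\begin{itemize}
\item[a)] its output satisfies $\phi(y)\le\phi(\hat x)-\delta$, or else $\phi(\hat x)-\min_B\phi<6\delta$;
\item[b)] the test in step 2 succeeds whenever $d:=2D_N(Y)$ satisfies $d\,\omega(d/N)\le\delta/2$;
\item[c)] if $\theta:=r/r_\delta\le C$, then it makes ${\cal O}(1+\theta^{2/(3q)}N_p(\delta))$ oracle calls.
\end{itemize}
\end{lemma}

\begin{proof}
a) The set $Y$ contains every point of $B$ at which $\phi\le\phi(\hat x)$, so $\min_Y\phi=\min_B\phi$. This settles a return in step 0. On $Y$ we have $\Gamma_N\le\beta\phi(\hat x)+(1-\beta)\phi+\delta$ with $\beta=(1-1/N)^N\le1/2$. A return in step 2 therefore gives
\[
\phi(y_N)\le\min_Y\Gamma_N+\delta\le\phi(\hat x)-\tfrac12\bigl(\phi(\hat x)-\min_B\phi\bigr)+2\delta,
\]
which implies a).

b) Let $g=h+\delta w$, $t_k=(f+g)(y_k)-\Gamma_k(x_k)$ and $e_k=\|x_{k+1}-x_k\|$. Since $y_{k+1}-\tilde x_k=\alpha(x_{k+1}-x_k)$, convexity and \eqref{eq:basic} give
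\[
(f+g)(y_{k+1})\le(1-\alpha)(f+g)(y_k)+\alpha[\ell_f(x_{k+1};\tilde x_k)+g(x_{k+1})]+\alpha e_k\,\omega(\alpha e_k).
\]
Subtracting $\Gamma_{k+1}(x_{k+1})$, we obtain
\begin{equation}\label{eq:step}
t_{k+1}\le(1-\alpha)t_k+\alpha e_k\,\omega(\alpha e_k)-(1-\alpha)[\Gamma_k(x_{k+1})-\Gamma_k(x_k)].
\end{equation}
Put $\xi=e_k/d$. The bracket in \eqref{eq:step} is nonnegative. It is also at least $\alpha\delta(\xi^2-1)$, by \eqref{eq:prox}, the convexity of $\Gamma_k-\delta w$, and the inequality $\Gamma_k((x_k+x_{k+1})/2)\ge\Gamma_k(x_k)$. By \eqref{eq:concave}, $\alpha e_k\,\omega(\alpha e_k)\le\alpha\delta(1+\xi^2)/2$. Since $1-\alpha\ge1/2$, we get $t_{k+1}\le(1-\alpha)t_k+\alpha\delta$. As $t_0\le\delta$, it follows that $t_N\le\delta$.

c) Suppose that LS passes step 0. If $r\omega(r)\le\delta/16$, then b) applies with $N=2$, because $d\le4r$. So let $r\omega(r)>\delta/16$. The failed test in step 0, the definition of $Y$, and \eqref{eq:basic} show that
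\[
\phi(\hat x)-\delta-r\omega(r)\le\phi\le\phi(\hat x)+r\omega(r)\quad\text{on }Y .
\]
Thus $w=(\phi-\min_Y\phi)/(18r\omega(r))$ takes values in $[0,1]$. By (A3) and the inequality $\xi^q\ge\xi^2-1$, this $w$ shows that
\[
D_N(Y)\le\Bigl(\frac{72\,r\omega(r)}{\mu N}\Bigr)^{1/q}.
\]
If $p<\infty$, then $w=\|\cdot-\hat x\|_p^p/r^p$ and Clarkson's inequality also give $D_N(Y)\le2rN^{-1/p}$. Since $\theta\le C$, we have $r\omega(r)\le C\theta r_\delta\omega(r_\delta)$, and hence
\begin{equation}\label{eq:DN}
2D_N(Y)\le C\theta^{1/q}d_p(N,\delta).
\end{equation}
By b) and Lemma \ref{lem:scale}, LS stops once $N\ge C\theta^{2/(3q)}N_p(\delta)$. Each pass costs at most $N+1$ calls and $N$ doubles, so c) follows.
\end{proof}

\begin{remark}\label{rem:muh}
Suppose that \eqref{eq:hybrid} holds and $h$ itself is $\mu$-strongly convex. Run the recursion of LS on $\dom h$ with $w=0$, $\Gamma_0=\ell_f(\cdot;\hat x_0)+h$ and $\alpha\le\min\{1/2,(8\kappa_L)^{-1/2}\}$. Then $\Gamma_k\le\phi$, and the bracket in \eqref{eq:step} is at least $\mu e_k^2/2$. Hence $t_{k+1}\le(1-\alpha)t_k+8\alpha^2M^2/\mu$. A suitable $\alpha$ gives an $\eps$-solution in ${\cal O}((1+\sqrt{\kappa_L}+\kappa_M)\log(2+t_0/\eps))$ steps, in every norm.
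\end{remark}

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Let $G=\phi(\hat x)-\phi_*$ and $V=2(4(6s)^q/\mu)^{1/(q-1)}$, and mark values after an update by a plus sign. Since $1<q/(q-1)\le2$, a reset gives $\frac{12}{13}V\le V^+\le\frac{25}{26}V$. We claim that, as long as $G>\eps$,
\[
\text{(i) }G\le V,\qquad\text{(ii) }\delta\le2\min\{V,\Delta_0\},\qquad\text{(iii) }\delta=\eps/8\ \text{ or }\ \min\{G,6\delta\}\le\tfrac{12}{13}V .
\]
These hold initially. In a serious update, $\delta\le G\le\min\{V,\Delta_0\}$ and $G^+\le V-\delta$. Since $\min\{V-\delta,12\delta\}\le\frac{12}{13}V$, all three are preserved.

Consider a reset, and let $r=\delta/s$. If $\|\hat x-x_*\|>r$, then Lemma \ref{lem:LS}(a), convexity and \eqref{eq:basic} give
\[
G<6s\|\hat x-x_*\|\le6s(4G/\mu)^{1/q},
\]
so $G<V/2\le V^+$. Otherwise $G<6\delta$. Then $\delta\ne\eps/8$, and (iii) gives $G\le\frac{12}{13}V\le V^+$. Thus (i) is preserved. Property (ii) is preserved because $\delta/16\le\min\{V,\Delta_0\}/8$ and $\eps<G\le\min\{V^+,\Delta_0\}$. Property (iii) is preserved because $6\delta/16\le\frac34V\le\frac{12}{13}V^+$.

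Initially $V\le72\bar\Delta$, and (i) gives $V>\eps$. Hence there are ${\cal O}(\log(2\bar\Delta/\eps))$ resets. A serious update doubles $\delta$, a reset divides it by at most $16$, and $\delta\le2\Delta_0$. So the same bound holds for the number of serious updates.

It remains to sum the terms $\theta^{2/(3q)}N_p(\delta)$ of Lemma \ref{lem:LS}(c). Here $\theta=\delta/(sr_\delta)$ is a constant multiple of $(\delta/V)^{1-1/q}$, so it is bounded by (ii). Each $\delta$ has the form $2^k\eps\le2\Delta_0$ with $k\ge-3$, and each pair $(s,\delta)$ occurs at most once. For fixed $\delta$, the values of $\theta$ lie in a geometric progression that is bounded above. They therefore contribute ${\cal O}(N_p(\delta))$ in total. Summing over $\delta$, and applying Lemma \ref{lem:scale} to the extreme values of $k$, gives \eqref{eq:upper}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The theorem follows from a two-parameter family of hard instances.

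\begin{proposition}\label{prop:family}
Let $T=2^J\ge2$ and $0<d\le1$. Assume that $d\ge T^{-1/2}$ if $p=\infty$, and that $d\le T^{-1/p}$ if $p<\infty$. Set
\[
\chi(\xi):=\min\{1,\xi\}\ \text{ if }p=\infty,\qquad \chi(\xi):=\sum_{j=0}^{J-1}\min\{2^{-j},\xi\}\ \text{ if }p<\infty .
\]
For some $p$-admissible norm and some indicator function $h$, there is a hidden family of depth $T$ and accuracy $1$ with the following properties. Each $f_P+h$ is $(1,q)$-convex and has initial gap at most $C_1$. For $x,x'\in\dom h$ and $\xi=\|x-x'\|$,
\begin{equation}\label{eq:mod}
\|f_P'(x)-f_P'(x')\|_*\le C_1\bigl[(1+Td^q)\chi(\xi)+d^{-1}\chi(T\xi/d)\bigr].
\end{equation}
The constant $C_1\ge1$ depends only on $p$ and $q$.
\end{proposition}

In both cases it suffices to prove $(c,q)$-convexity, since $f_P$ can then be multiplied by a constant. We use the smooth ordered maximum $S$ of Lemma \ref{lem:S}.

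\begin{proof}[Proof for $p=\infty$]
Apply Proposition \ref{prop:curv} with $\rho=\lceil Td^2\rceil\le2Td^2$ and $\eta=cT^{-3}$. The dimension is ${\cal O}(T^9)$. Let $h$ be the indicator of $K=\{x:[x]\le4,\ |x|^2\le T\}$, and define
\[
\|x\|^2:=d^2[x]^2+\frac{|x|^2}T,\qquad f_P(x):=\frac{|x|^2}T+d^q\Psi_P(x)+4S(-2z).
\]
Use the sets \eqref{eq:Z} intersected with $K$. On the $k$-th such set, $|z_t|<1/(32T)$ for $t\ge k$. Thus Lemma \ref{lem:S}(d) and Proposition \ref{prop:curv} give (H1) and (H2).

We have $\bar x_P\in K$ and $d^q\Psi_P(\bar x_P)\le d^2T/(2\rho)+1/2\le1$. Hence $f_P(\bar x_P)\le1+1-8=-6$. On $Z_T(P)\cap K$ we have $f_P\ge4(-2z_T-1)>-5$, which gives (H3). The initial gap is bounded because $f_P(0)\le0$ and $f_P\ge-36$ on $K$.

For $v\in K-K$, both $[v]$ and $|v|^2/T$ are bounded by constants. Therefore
\[
\nabla^2f_P[v,v]\ge c\bigl(|v|^2/T+d^q[v]^2\bigr)\ge c\|v\|^q,
\]
which gives $(c,q)$-convexity. The Hessian of the first two terms of $f_P$ is at most $C(1+Td^q)\|v\|^2$, and $K$ has bounded diameter. This accounts for the first term of \eqref{eq:mod}. Since $\|z(P,v)\|_\infty\le\|v\|/d$, the last term of $f_P$ has gradient of dual norm at most $8/d$ and Hessian at most $CTd^{-2}\|v\|^2$. This accounts for the second term.
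\end{proof}

\begin{proof}[Proof for $p<\infty$]
{\it The domain.} Index the coordinates by the words $\sigma$ of length $1,\dots,T$ over $m=816T^3$ letters. With $x_\emptyset:=1$, let $h$ be the indicator of the flow polytope
\[
K:=\Bigl\{x\ge0:\ \sum_{i=1}^mx_{(\sigma,i)}\le x_\sigma\ \text{ for all words $\sigma$ of length less than }T\Bigr\}.
\]
Let $z_t:=x_{(i_1,\dots,i_t)}$ for $t\le T$, and $z_t:=0$ for $t>T$. On $K$ we have $1\ge z_1\ge\dots\ge z_T\ge0$ and $\|x\|_1\le T$. The sets $Z_k(P):=\{x\in K:z_k<1/(204T^2)\}$ satisfy (H2) by Markov's inequality. We first work in the norm
\[
\|x\|:=\max\{d\|x\|_p,\ |x|/\sqrt T\}.
\]
In this norm $K$ has diameter at most $2$, and $\|g\|_*\le\min\{\|g\|_1/d,\sqrt T|g|\}$.

{\it The functions.} If $p>q$, put $\bar p=2p/q$ and $\lambda_j=c\,d^qj^{2/\bar p-2}$ for $j\ge1$. If $p\le q$, put $\lambda_j=0$. For a small enough $c$,
\begin{equation}\label{eq:cut}
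\sum_j\lambda_j\le d^q,\qquad \sum_{s\le i<t}\lambda_{t-s}\le\sum_j\min\{j,T\}\lambda_j\le d^qT^{q/p}\le1\qquad(1\le i\le T).
\end{equation}
Let $\psi_\tau:=\tau^2\psi(\cdot/\tau)$. For $\tau\in{\cal T}:=\{2^{-j}:0\le j<J\}$, define
\[
E_\tau(z):=\sum_{1\le s<t<\infty}\lambda_{t-s}\psi_\tau(z_s-z_t),\qquad a_k(z):=E_\tau(z^{[k]})-b_k\tau z_k,\qquad \Phi_\tau:=\frac{\tau^2}2S\Bigl(\frac{2a}{\tau^2}\Bigr),
\]
where $a=(a_1,\dots,a_T)$, $b_T=8$, and $b_k=13$ for $k<T$. Finally, let
\[
f_P(x):=\frac{|x|^2}T+d^q\Bigl[\frac{|x|^2-|z|^2}2+\sum_{t=1}^T\psi_{1/T}(z_t)\Bigr]+\sum_{\tau\in{\cal T}}\Phi_\tau(z).
\]
This function is smooth and convex on the whole space. From now on $x\in K$.

{\it Hiding.} For $k<l$, the sequence $z^{[l]}-z^{[k]}$ has total variation at most $2z_k$. Since $|\psi_\tau'|\le2\tau$, \eqref{eq:cut} gives
\begin{equation}\label{eq:trunc}
|E_\tau(z^{[l]})-E_\tau(z^{[k]})|\le4\tau z_k .
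\end{equation}
On $Z_k(P)$ we therefore have $a_l-a_k\le17\tau z_k<\tau^2/(12T)$ for all $l>k$. The strict inequality $a_l-a_k<\tau^2/(12T)$ persists near $x$. By Lemma \ref{lem:S}(d), $\Phi_\tau$ depends there only on $z_1,\dots,z_k$. Also $\psi_{1/T}(z_t)=z_t^2/2$ near $x$ for $t\ge k$. This proves (H1).

Let $\Sigma=\sum_{\tau\in{\cal T}}\tau\in[1,2]$. At the indicator vector of the path, $a_k\le2\tau-8\tau$ for all $k$, so $f_P\le3-6\Sigma$ there. Everywhere on $K$,
\[
\Phi_\tau\ge a_T-\tau^2/2\ge-8\tau z_T-\tau/2 .
\]
Thus $f_P\ge-\Sigma$ on $Z_T(P)$, where the gap is at least $5\Sigma-3\ge2$. This proves (H3). The same bound gives $f_P\ge-17$ on $K$, while $f_P(0)\le0$.

{\it Convexity.} Fix $\tau$ and let $\pi_k=\partial_kS(2a/\tau^2)$. Call $k$ \emph{active} if $\pi_k>0$. By Lemma \ref{lem:S}(b), an active $k$ satisfies $a_k\ge a_T-\tau^2/2$. For $k<T$, \eqref{eq:trunc} and $z_T\le z_k$ give $a_k-a_T\le-\tau z_k$. Hence
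\begin{equation}\label{eq:active}
k\text{ active}\quad\Longrightarrow\quad k=T\ \text{ or }\ z_k\le\tau/2 .
\end{equation}
Let $v\in K-K$, so that $\|v\|_\infty\le1$ and $|v|^2\le2T$, and let $y$ be the restriction of $v$ to the path.

Suppose that $p>q$, and let $I_\tau=\{t:\tau/2<z_t\le\tau\}$. If $k$ is active, then $I_\tau\subset\{1,\dots,k\}$ by \eqref{eq:active}. If $I_\tau$ is nonempty and $\min I_\tau\le s<t$, then $0\le z^{[k]}_s-z^{[k]}_t\le\tau$, and $\psi_\tau''=1$ on this range. Lemma \ref{lem:sob}, applied to the tail of $y^{[k]}$ starting at $\min I_\tau$, gives $\nabla^2a_k[y,y]\ge c\,d^q\|y_{I_\tau}\|_{\bar p}^2$. The same bound holds for $\Phi_\tau$, because $\nabla^2\Phi_\tau\succeq\sum_k\pi_k\nabla^2a_k$.

A coordinate outside all the sets $I_\tau$ is either off the path or has $z_t\le1/T$. It receives curvature $d^q$ from the bracket in $f_P$. Since $\bar p\ge2$, adding these contributions gives
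\[
\nabla^2f_P(x)[v,v]\ge2|v|^2/T+c\,d^q\|v\|_{\bar p}^2 .
\]
As $\|v\|_\infty\le1$ and $\bar p\le p$, we have $\|v\|_{\bar p}^2\ge\|v\|_p^q$. Thus $\nabla^2f_P(x)[v,v]\ge c\|v\|^q$. If $p\le q$, then $d^p\|v\|_p^p\le|v|^2/T\le2$, and the term $2|v|^2/T$ alone gives this conclusion.

{\it The modulus.} For active $k$ we claim that
\begin{equation}\label{eq:l1}
\|\nabla a_k-\nabla E_\tau\|_1\le20\tau .
\end{equation}
The pairs $s<t\le k$ cancel. By \eqref{eq:cut}, the pairs $s\le k<t$ contribute at most $6\tau$. The pairs $k<s<t$ contribute at most $2\sum\lambda_{t-s}(z_s-z_t)\le2z_{k+1}\le\tau$, by \eqref{eq:cut} and \eqref{eq:active}. The linear term contributes at most $13\tau$. This proves \eqref{eq:l1}, and hence $\|\nabla\Phi_\tau-\nabla E_\tau\|_*\le20\tau/d$.

The entries of $\nabla E_\tau$ are at most $4\tau d^q$ in absolute value, and the Hessians of $E_\tau$ and $a_k$ are at most $4d^qI$. For $x,x'\in K$ and $\xi=\|x-x'\|$, it follows that
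\[
\|\nabla\Phi_\tau(x)-\nabla\Phi_\tau(x')\|_*\le C\bigl(\tau/d+Td^q\min\{\tau,\xi\}\bigr).
\]
By Lemma \ref{lem:S}(c) and \eqref{eq:l1}, we also have
\[
\nabla^2\Phi_\tau[v,v]\le4d^q|v|^2+CT\|v\|_\infty^2\le CTd^{-2}\|v\|^2
\]
for all $v$, so the same difference is at most $CT\xi/d^2$. Combining the two estimates bounds it by
\[
C\bigl[Td^q\min\{\tau,\xi\}+d^{-1}\min\{\tau,T\xi/d\}\bigr].
\]
Sum over $\tau$ and add $(2+Td^q)\xi$ for the remaining terms of $f_P$. Since $\xi\le2$, this proves \eqref{eq:mod}.

{\it Passage to $\ell_p$.} Take the maps ${\cal J}$ and ${\cal R}$ of Lemma \ref{lem:ros}, and replace $(f_P,K)$ by $(f_P\circ{\cal R},{\cal J}K)$. Properties (H1)--(H3) are unchanged. Distances on $K$ change by bounded factors, and the dual norms of gradient differences grow by at most a bounded factor. Since $\chi$ is a modulus, only the constants are affected.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
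Measure lengths in units of $r_\eps$ and values in units of $\eps$. This preserves $\Comp_p$ and $N_p$, and makes $\eps=\mu=r_\eps=1$. Write $\kappa=\omega(1)$, $N_0=N_p(1)$ and $d_0=d_p(N_0,1)$. Then $d_0\,\omega(d_0/N_0)=1$ and $N_0d_0^q\le\kappa$, with equality if $p=\infty$. Substituting $N=\max\{1,\kappa^{q+1}\}$ into \eqref{eq:N} shows that $N_0\le\max\{1,\kappa^{q+1}\}$.

Choose $\Lambda\ge1$ so that, for every $T\le N_0$,
\begin{equation}\label{eq:Lam}
2C_1\chi(\xi)\,\omega(r)\le\Lambda\,\omega(\xi r)\qquad\forall\xi,r>0 .
\end{equation}
By \eqref{eq:concave}, we can take $\Lambda=2C_1$ in a) and $\Lambda=2C_1\log_2N_0$ in b). In c), $\omega(\xi r)\ge\min\{1,\xi^\nu\}\omega(r)$ and $\chi(\xi)\le\min\{1,\xi^\nu\}\sum_j2^{-j(1-\nu)}$, so a constant $\Lambda$ suffices.

Let $d=\min\{1,\Lambda d_0\}$, and let $T$ be the largest power of two not exceeding $N_0/(2\Lambda^{\bar q+1})$. For large $N_0$ we have $T\ge2$ and $\kappa\ge4\Lambda$. We check the hypotheses of Proposition \ref{prop:family}. If $p<\infty$, then $d\le\Lambda N_0^{-1/p}\le T^{-1/p}$. If $p=\infty$, then either $d=1$ or $Td^2\ge Td^q\ge\kappa/(4\Lambda)\ge1$.

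Next, $Td^q\le\kappa/(2\Lambda)$, and so $1+Td^q\le\omega(1)/\Lambda$. We also have $d^{-1}\le\omega(d/T)/\Lambda$. Indeed, this is clear if $d=\Lambda d_0$, while for $d=1$ it follows from $\omega(1/T)\ge\kappa/T\ge2\Lambda$. By \eqref{eq:Lam} with $r=1$ and with $r=d/T$, the right side of \eqref{eq:mod} is at most $\omega(\xi)$. The family therefore satisfies (A1)--(A3), and Proposition \ref{prop:hide} gives
\[
\Comp_p(\Delta,1)\ge T\ge N_0/(4\Lambda^{\bar q+1})\qquad\text{for }\Delta\ge C_1 .
\]
This proves all three statements. \qed

\subsection{Proof of Theorem \ref{thm:product}}

{\it Upper bounds.} The upper bound in \eqref{eq:prod1} follows from Theorem \ref{thm:upper} and \eqref{eq:Nhyb}. If $h=0$, then for every $\lambda>0$ the function
\[
w(u)=\frac{[f-\ell_f(\cdot;\hat x)](\hat x+\lambda(u-\hat x))}{\lambda r\,\omega(\lambda r)}
\]
is an $(N,d)$-prox-function on $Y$ with $d^2=4r\omega(\lambda r)/(\lambda\mu N)$. Letting $\lambda\to\infty$ gives $D_N(Y)\le2r\sqrt{\kappa_L/N}$. Thus \eqref{eq:DN}, and with it the proof of Theorem \ref{thm:upper}, remains valid when $\kappa(\cdot)$ is replaced by $\kappa_L$ in $d_\infty$. Equation \eqref{eq:N} becomes $2\sqrt{\kappa_M\kappa_L/N}+\kappa_L^2/N^2=1$, whose root is ${\cal O}(\kappa_L(1+\kappa_M))$. Summing over the levels $2^k\eps$ gives the upper bound in \eqref{eq:prod2}.

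In view of Theorem \ref{thm:lower}(a) and \eqref{eq:Nhyb}, it remains to prove the lower bound in \eqref{eq:prod2}. We use Proposition \ref{prop:curv} with $h=0$ and the norm $\|x\|^2=[x]^2+|x|^2/\rho$. In this norm $\Psi_P$ is $c$-strongly convex with $C\rho$-Lipschitz gradient, and $|z_t|\le\|x\|$. Take $\rho=\lfloor c\kappa_L\rfloor$. By rescaling, a hidden family applies to our class as soon as its own ratios $L/\mu$, $M^2/(\mu\eps)$ and $\Delta/\eps$ do not exceed the prescribed ones.

{\it The term $\kappa_L\kappa_M$.} We may assume that $\kappa_M$ is large, since otherwise the logarithmic term dominates. Let $A=\lfloor c\kappa_M\rfloor\ge2$, $T=A\rho$, $\eta=cT^{-3}$, and
\[
f_P(x):=\Psi_P(x)+A\max_{1\le t\le T}\{-z_t+(T-t)\tau(x)\}.
\]
The last term is convex and $2A$-Lipschitz, so \eqref{eq:hybrid} holds with the pair $(2A,C\rho)$. On $Z_k(P)$, every entry with $t>k$ is strictly smaller than entry $k$. This gives (H1).

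By Proposition \ref{prop:curv}(b), $f_P(\bar x_P)\le A/2-A+CT^{5/2}\eta\le-A/3$. On $Z_T(P)$,
\[
f_P(x)\ge\frac{|x|^2}{2\rho}-A\eta(1+|x|)\ge-A\Bigl(\eta+\frac{T\eta^2}2\Bigr)\ge-\frac A{12}.
\]
So (H3) holds with accuracy $A/5$. Finally, $f_P(0)\le A$, and bounding the maximum below by the average gives $f_P(x)\ge|x|^2/(2\rho)-A|x|/\sqrt T\ge-A/2$. The three ratios are therefore at most $C\rho$, $CA$ and $C$. Proposition \ref{prop:hide} gives the lower bound $T\ge c\kappa_L\kappa_M$.

{\it The term $\kappa_L\log(\Delta/\eps)$.} Let $T\ge2\rho$, $\eta=c'T^{-4}e^{-4T/\rho}$ with $c'$ small, and $f_P:=\Psi_P-z_1$. Properties (H1) and (H2) hold. The initial gap is at most $C$, because $\|\nabla f_P(0)\|_*\le1$.

The quadratic $\bar\Psi_P-z_1$ is minimized at a point $x^\circ=\sum_tz_t^\circ u_t$ with $|x^\circ|\le2\rho$. Its optimality conditions give
\[
\sum_tz_t^\circ=\rho,\qquad z^\circ_{T-j}=z^\circ_T\,\frac{\cosh((j+1/2)\vartheta)}{\cosh(\vartheta/2)},\qquad\text{where }2\cosh\vartheta=2+\rho^{-2}.
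\]
The quotient is at most $e^{j\vartheta}$, and $0<\vartheta\le1/\rho$. Hence $z_T^\circ\ge(\rho/T)e^{-T/\rho}\ge e^{-2T/\rho}$.

Let $x\in Z_T(P)$. If $|x|>4\rho$, then $f_P(x)>1=f_P(0)+1$. Otherwise $|z_T|\le5\rho\eta\le z_T^\circ/2$, and Proposition \ref{prop:curv} gives
\[
f_P(x)-f_P(x^\circ)\ge c(z_T-z_T^\circ)^2-CT^{7/2}\eta\ge c\,e^{-4T/\rho}.
\]
Thus (H3) holds with accuracy $ce^{-4T/\rho}$. Choosing $T=\lfloor(\rho/4)\log(c\Delta/\eps)\rfloor$ and applying Proposition \ref{prop:hide} completes the proof. \qed

\section{Concluding remarks}\label{sec:conc}

We have shown that one equation describes the oracle complexity of uniformly convex composite problems, for every modulus of continuity, and that one parameter-free method attains it. The distinction drawn in \cite{GLM} between strong convexity of $h$ and of $\phi$ has no effect on the optimal Euclidean rate. In general norms it separates the additive bound $\tilde{\cal O}(\sqrt{\kappa_L}+\kappa_M)$ from the lower bound $\Omega(\kappa_L\kappa_M)$.

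Several questions remain open. First, for which norms and functions $h$ can a nearly optimal prox-function on $Y$ be computed efficiently? Second, can the logarithm in Theorem \ref{thm:lower}(b) be removed, and can the $\ell_p$ instances, whose dimension is at least exponential, be realized in polynomial dimension? Third, for a general modulus our lower bound matches only the term $k=0$ of \eqref{eq:upper}. We matched the whole sum for hybrid classes over all norms and for H\"older classes with $\nu<1$, and we do not know whether it is always necessary.

\appendix

\section{Technical results}\label{sec:app}

Subsection \ref{subsec:smooth} builds the smooth functions used in the hard instances. Subsection \ref{subsec:lpfacts} proves two facts about $\ell_p$.

\subsection{Smooth building blocks}\label{subsec:smooth}

\begin{lemma}\label{lem:bump}
There are nonnegative convex $C^\infty$ functions $\psi:\R\to\R$ and $W:\R^2\to\R$ with bounded Hessians such that:
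\begin{itemize}
\item[a)] $\psi$ is even, $\psi(a)=a^2/2$ for $|a|\le1$, $\psi$ is affine on $[2,\infty)$, $\psi''\le1$, and $|\psi'|\le2$;
\item[b)] $W(a)=0$ for $|a|\le1/8$, and $W(a)=a_1^2/2+c_1|a|-c_2$ for $|a|\ge1/2$, where $c_1>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\psi$, integrate twice a smooth even function with values in $[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

For $W$, let $\zeta$ be smooth, equal to $0$ for $|a|\le1/4$ and to $1$ for $|a|\ge3/8$. Let $g$ be smooth and zero on $[0,1/8]$, with $g''>0$ on $(1/8,1/2)$ and $g''=0$ on $[1/2,\infty)$. The function $g(|a|)$ is convex, and its Hessian is positive definite on the compact annulus $1/4\le|a|\le3/8$. Off this annulus, $\zeta(a)a_1^2/2$ has a positive semidefinite Hessian. Hence $W(a)=\zeta(a)a_1^2/2+Cg(|a|)$ is convex for large $C$. It is nonnegative because it vanishes near $0$.
\end{proof}

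The next function plays the role of the smoothed maximum of \cite{GN15}. Smoothing along a binary tree, with a width that grows with the level, avoids the logarithm that their smoothing loses in the maximum norm.

\begin{lemma}\label{lem:S}
For $T=2^J$ there is a convex $C^\infty$ function $S:\R^T\to\R$ such that:
\begin{itemize}
\item[a)] $\max_ka_k-1\le S(a)\le\max_ka_k$, and $\nabla S(a)$ is a probability vector;
\item[b)] if $\partial_kS(a)>0$, then $a_k\ge\max_la_l-1$;
\item[c)] $\nabla^2S(a)[v,v]\le CT\max\{(v_k-\beta)^2:\partial_kS(a)>0\}$ for all $v\in\R^T$ and $\beta\in\R$;
\item[d)] on the set $\{a:a_l<a_k+1/(6T)\text{ for all }l>k\}$, $S$ is a function of $a_1,\dots,a_k$ only.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth convex function $\varphi$ with $\varphi(\xi)=0$ for $\xi\le-1$ and $\varphi(\xi)=\xi$ for $\xi\ge1$. Put $m_\gamma(x,y)=x+\gamma\varphi((y-x)/\gamma)$. This function is convex, its gradient is a probability vector, and $\max\{x,y\}\le m_\gamma(x,y)\le\max\{x,y\}+\gamma$. It equals $x$ when $y\le x-\gamma$.

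Let $\gamma_i=(3/2)^i$ and $o_i=6(2^i-\gamma_i)$, so that $o_{i+1}=2o_i+3\gamma_i$. Define $S_0(a)=a$ and, for $a',a''\in\R^{2^i}$,
\[
S_{i+1}(a',a'')=m_{\gamma_i}\bigl(S_i(a'),\,S_i(a'')-o_i-2\gamma_i\bigr)-\gamma_i .
\]
By induction, $S_i$ is convex, $\nabla S_i$ is a probability vector, and $\max_ka_k-o_i\le S_i(a)\le\max_ka_k$.

If a partial derivative of $m_\gamma$ is positive, then $m_\gamma-\gamma$ is at most the corresponding argument. By induction, $\partial_kS_i(a)>0$ therefore implies $a_k\ge S_i(a)$.

The Hessian of $S_{i+1}$ is a convex combination of the two Hessians of $S_i$, plus a term that is at most $C\gamma_i^{-1}\|v\|_\infty^2$. Since $\sum_i\gamma_i^{-1}=3$, we get $\nabla^2S_i[v,v]\le C\|v\|_\infty^2$ for all $i$.

Suppose that $a=(a',a'')$ satisfies $a_l<a_k+1$ for all $l>k$. If $k$ lies in the first half, then
\[
S_i(a'')-o_i-2\gamma_i\le a_k-o_i-\gamma_i\le S_i(a')-\gamma_i,
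\]
so $S_{i+1}(a)=S_i(a')-\gamma_i$. Applying induction to the half that contains $k$, we find that $S_{i+1}(a)$ depends only on $a_1,\dots,a_k$.

Now let $S(a)=S_J(6Ta)/(6T)$. Since $o_J\le6T$, we obtain a), b), d), and $\nabla^2S[v,v]\le CT\|v\|_\infty^2$. The partial derivatives sum to one, so $\nabla^2S$ annihilates constant vectors. If $\partial_kS(a)=0$, then $a$ minimizes $\partial_kS$, so the $k$-th row of $\nabla^2S(a)$ vanishes. This gives c).
\end{proof}

\subsection{Two facts about $\ell_p$}\label{subsec:lpfacts}

The first fact is a discrete form of the fractional Sobolev inequality (see \cite{DPV}).

\begin{lemma}\label{lem:sob}
For $2<\bar p<\infty$ and every finitely supported sequence $(y_s)_{s\ge1}$,
\[
\sum_{s<t}(t-s)^{2/\bar p-2}(y_s-y_t)^2\ge\frac{2^{-\bar p}}9\|y\|_{\bar p}^2 .
\]
\end{lemma}

\begin{proof}
Assume that $\|y\|_{\bar p}=1$. For $y_s\ne0$, let $n_s=(2/|y_s|)^{\bar p}\ge1$. At most $n_s$ indices $t$ have $|y_t|>|y_s|/2$. Hence at least $n_s$ indices $t\in(s,s+3n_s]$ satisfy $(y_s-y_t)^2\ge y_s^2/4=n_s^{-2/\bar p}$. Each has weight at least $n_s^{2/\bar p-2}/9$. Together they contribute at least $1/(9n_s)=2^{-\bar p}|y_s|^{\bar p}/9$. Summing over $s$ proves the claim.
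\end{proof}

The second fact is the finite-dimensional form of a theorem of Rosenthal \cite{Ros}. We recall how it follows from his inequality, which states that for $p>2$ and independent centered random variables $X_i$,
\[
\Bigl\|\sum_iX_i\Bigr\|_{L_p}\le C\max\Bigl\{\Bigl(\sum_i\|X_i\|_{L_p}^p\Bigr)^{1/p},\Bigl(\sum_i\|X_i\|_{L_2}^2\Bigr)^{1/2}\Bigr\}.
\]

\begin{lemma}\label{lem:ros}
Let $2\le p<\infty$ and $a,b>0$, and put $\|x\|=\max\{a\|x\|_p,b|x|\}$ on $\R^n$. There are an integer $n'$ and linear maps ${\cal J}:\R^n\to\R^{n'}$ and ${\cal R}:\R^{n'}\to\R^n$ such that ${\cal RJ}=I$, $\|{\cal J}x\|_p\le C\|x\|$ and $\|{\cal R}y\|\le\|y\|_p$.
\end{lemma}

\begin{proof}
The case $p=2$ is trivial. Replacing $a$ by $\max\{a,b\}$ does not change the norm, so after scaling we may assume that $b\le a=1$. Choose $\theta\in(0,1]$ with $\theta^{1/2-1/p}=b$. Let $\xi_1,\dots,\xi_n$ be independent and symmetric, with values in $\{-1,0,1\}$ and $\Pr[\xi_i\ne0]=\theta$. The space $L_p$ of the underlying finite probability space is isometric to some $\ell_p^{n'}$. Define
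\[
{\cal J}x=\theta^{-1/p}\sum_ix_i\xi_i,\qquad({\cal R}y)_i=\theta^{1/p-1}\,\mathbb E[y\xi_i].
\]
Then ${\cal RJ}=I$, and Rosenthal's inequality gives the bound on ${\cal J}$. Bessel's inequality gives $b|{\cal R}y|\le\|y\|_{L_2}\le\|y\|_{L_p}$, and clearly $\|{\cal R}y\|_\infty\le\theta^{1/p}\|y\|_{L_\infty}$. By the Riesz--Thorin theorem, $\|{\cal R}y\|_p\le b^{-2/p}\theta^{(1-2/p)/p}\|y\|_{L_p}=\|y\|_{L_p}$.
\end{proof}

\end{document}
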